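# A BAHADUR-KIEFER THEOREM AND THE PROJECTION ERROR OF TRIMMED L-STATISTICS WITH ROUGH WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a trimmed L-statistic from a distribution whose quantile function is twice continuously differentiable with positive derivative. We show that the error of its linear approximation is $O(n^{-1}\log\log n)$ almost surely if and only if the weight measure has a square integrable density. For every other nonnegative weight measure we find the almost sure size of the error, with the exact constant. Kiefer's law for a sample quantile is the case of a point mass.

Key Words and Phrases: L-statistics, Bahadur-Kiefer process, influence function, law of the iterated logarithm, martingale.

AMS 2020 Subject Classification: 60F15, 62G30.

## 1. Introduction.

Let $(X_i, i\ge1)$ be i.i.d. with distribution function $F$ and empirical distribution function $F_n$. A finite signed measure $\mu$ on $(0,1)$ defines the L-statistic $T(F_n)=\int F_n^{-1}d\mu$. The method of projection writes

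$$T(F_n)=T(F)+n^{-1}\sum_{i=1}^n\alpha(X_i)+R_n, \tag{1}$$

where $\alpha$ is the influence function. Two sizes of $R_n$ are classical. If $\mu$ has a Lipschitz density $J$ and $E|X_1|<\infty$, then $R_n=O(n^{-1}\log\log n)$ almost surely. If $\mu$ is a point mass and $F$ has a smooth positive density, then (1) is the representation of Bahadur (1966), and Kiefer (1967) showed that the exact order is $(n^{-1}\log\log n)^{3/4}$.

Bose (1996) used (1) to carry the Marcinkiewicz-Zygmund law over to L-statistics. His first order expansion assumes that $J$ is bounded and almost everywhere continuous, and his second order expansion assumes that $J'$ is Hölder continuous. This suggests a question: which property of the weights actually determines the size of $R_n$?

Bounds on $R_n$ under regularity conditions on the weights are given by Serfling (1980, Chapter 8), Govindarajulu and Mason (1983), Jurečková and Sen (1996, Chapter 4) and Hönschová and Rublík (2009). The closest exact results are Kiefer's and that of Vervaat (1972), which corresponds to $J$ being the indicator of an interval. Chernoff, Gastwirth and Johns (1967) and Bjerve (1977) allow rough weights when $F$ is smooth, but they linearize in the spacings and so do not estimate $R_n$. For rough weights, the estimates of $R_n$ known to us pass through a norm of the Bahadur-Kiefer process. These cannot improve on the power $n^{-3/4}$; see Kiefer (1970) and Csörgő and Shi (2005).

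We assume that $\mu\neq0$ has compact support in $(0,1)$, and that near this support $F^{-1}$ is twice continuously differentiable with positive derivative. Then $R_n=O(n^{-1}\log\log n)$ almost surely if and only if $\mu$ has a density in $L^2$. The same condition characterizes $R_n=O_P(n^{-1})$ (Theorem 2). Thus every bounded measurable trimmed weight function has the same rate as a smooth one.

For nonnegative $\mu$, the exact almost sure order of $R_n$, in the sense of a finite and positive upper limit, is

$$\varepsilon_n^{3/2}\big[(\mu\times\mu)\{(s,t):|s-t|\le\varepsilon_n\}\big]^{1/2},\qquad \varepsilon_n=(2n^{-1}\log\log n)^{1/2}, \tag{2}$$

and we identify the constant (Theorems 2 and 3). For signed $\mu$ the sharp lower bound always holds. We prove the matching upper bound under a condition that limits cancellation.

The main step is to write the remainder as a stochastic integral, in the quantile variable, of a predictable process. Its size is then governed by an $L^2$ modulus of continuity. Section 2 treats uniform samples and Section 3 treats L-statistics.

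## 2. A Bahadur-Kiefer Theorem.

Let $\Gamma_n$ and $G_n$ be the empirical distribution function and the left continuous empirical quantile function of independent uniform $(0,1)$ variables $\xi_1,\dots,\xi_n$. Write $I(t)=t$, $\beta_n=\Gamma_n-I$ and $\Gamma_n^-(t)=\Gamma_n(t-)$. For functions, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_p$ is the $L^p$ norm. Let $\mathcal S$ be the set of absolutely continuous $u$ on $[0,1]$ with $u(0)=u(1)=0$ and $\|u'\|_2\le1$. Each such $u$ satisfies $|u(s)-u(t)|\le|s-t|^{1/2}$.

Let $\nu\ne0$ be a finite signed measure supported in $[a,b]\subset(0,1)$, with variation measure $|\nu|$ and total variation $\|\nu\|$. Put $K(t)=\nu(-\infty,t]$ for real $t$, and define

$$V_n=\int(G_n+\Gamma_n-2I)\,d\nu,\qquad \omega(h)=\omega_\nu(h)=\sup_{0\le y\le h}\Big(\int_{-\infty}^{\infty}\nu(t,t+y]^2\,dt\Big)^{1/2}.$$

For $u\in\mathcal S$ and $0\le t\le1$ define

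$$k_{u,h}(t)=K(t+hu(t))-K(t),\qquad \sigma(h)=\sup_{u\in\mathcal S}\,(1-\|u'\|_2^2)^{1/2}\,\|k_{u,h}\|_2. \tag{3}$$

Lemma 1 below shows that $\sigma(h)\asymp\omega(h)$ as $h\to0$. Our condition on cancellation is

(A) $\quad\omega_{|\nu|}(h)\le A\,\omega_\nu(h)$ for some constant $A$ and all $0<h\le1$.

It holds with $A=1$ if $\nu\ge0$. Below, $C$ denotes constants depending only on $b$ and, when (A) is assumed, on $A$. The positive constants $c$ and $C'$ may depend on $\nu$ and on other fixed quantities.

**THEOREM 1.**

(i) *If (A) holds, then $\limsup_n |V_n|/(\varepsilon_n\omega(\varepsilon_n))\le C$ almost surely.*

(ii) *If $\nu$ has no square integrable density, then for either choice of sign*

$$\limsup_{n\to\infty}\frac{\pm V_n}{\varepsilon_n\sigma(\varepsilon_n)}\ge1\quad\text{almost surely.}$$

*Equality holds if (A) is also satisfied.*

(iii) *If $\nu$ has no square integrable density and $s_n=n^{-1/2}\omega(n^{-1/2})$, then $V_n=O_P(s_n)$ and $\liminf_nP(|V_n|>cs_n)>0$ for some $c>0$.* □

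The proof uses four standard results.

(F1) $P(\|\beta_n\|>(x/n)^{1/2})\le2e^{-2x}$ for $x>0$ (Massart (1990)).

(F2) Almost surely, $(\beta_n/\varepsilon_n)$ is relatively compact in the supremum norm and its set of limit points is $\mathcal S$ (Finkelstein (1971)).

(F3) If $M$ is a square integrable martingale with $M_0=0$ and jumps bounded by $d$, then

$$P(|M_t|\ge y,\ \langle M\rangle_t\le v)\le2\exp\{-y^2/(2v+2dy)\}.$$

See Freedman (1975) and, for continuous time, van de Geer (1995, Lemma 2.1).

(F4) Suppose that $S_n$ is a sum of independent centered variables bounded by $d_n$, with $ES_n^2=v_n$. If $y_n\to\infty$ and $y_nd_nv_n^{-1/2}\to0$, then $P(S_n>y_nv_n^{1/2})\ge\exp\{-(1+o(1))y_n^2/2\}$. This is Kolmogorov's inequality; see Stout (1974, Theorem 5.2.2).

We first collect the deterministic estimates. Put

$$\gamma(h)=\Big(\|\nu\|\sup_{|s-t|\le h}|K(s)-K(t)|\Big)^{1/2},$$

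so that $|K(s)-K(t)|\le\gamma(h)\le\|\nu\|$ whenever $|s-t|\le h$.

**Lemma 1.** *Let $h,\delta\in(0,1]$.*

(a) *The function $\omega$ is nondecreasing and subadditive, and $ch\le\omega(h)\le\|\nu\|h^{1/2}$. If $\nu$ has a density $f\in L^2$, then $\omega(h)\le h\|f\|_2$. Otherwise $\omega(h)/h\to\infty$ as $h\to0$.*

(b) *Under (A),*

$$\omega(\delta h)\le C\delta^{1/2}\omega(h),\qquad h\|\nu\|\le C\omega(h),\qquad h\gamma(h)\le Ch^{1/4}\omega(h).$$

(c) *For $u\in\mathcal S$ we have $\|k_{u,h}\|\le\|\nu\|$ and $\|k_{u,h}\|_1\le2h\|\nu\|$. If also $v\in\mathcal S$ and $\|u-v\|\le\delta$, then*

$$\|k_{u,h}-k_{v,h}\|_2\le C\{\omega(\delta h)+h\|\nu\|\}.$$

(d) *For small $h$, $\ c\,\omega(h)\le\sigma(h)\le\sup_{u\in\mathcal S}\|k_{u,h}\|_2\le C'\omega(h)$.*

(e) *There is a set $\mathcal K$ of positive integers, of positive lower density, such that $\omega(\delta\varepsilon_n)\le(2\delta)^{1/4}\omega(\varepsilon_n)$ for all $\delta\in(0,1]$ and all $n=4^k$ with $k\in\mathcal K$.*

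**Proof.** (a) Subadditivity follows from the triangle inequality, and gives $0<\omega(1)\le2\omega(h)/h$. The two upper bounds follow from $\int|\nu|(t,t+h]\,dt=h\|\nu\|$ and from Minkowski's inequality, respectively. The functions $h^{-1}\nu(t,t+h]$ converge to $\nu$ as distributions. If $\liminf\omega(h)/h<\infty$, a subsequence of them converges weakly in $L^2$, so $\nu$ has a density in $L^2$.

(b) By (A), it is enough to consider $\nu\ge0$. Splitting an interval into $m$ equal parts gives $\omega(mh)^2\ge m\,\omega(h)^2$, which implies the first bound. The Cauchy-Schwarz inequality gives $h\|\nu\|\le2^{1/2}\omega(h)$. Finally, $(s,s+h]\subset(t,t+2h]$ for $s-h\le t\le s$, so

$$h\,\nu(s,s+h]^2\le\omega(2h)^2\le4\omega(h)^2.$$

The last two estimates give the third bound.

(c) The first two bounds follow from $|k_{u,h}(t)|\le|\nu|[t-h,t+h]$. For $\ell>0$ define

$$D_\ell(t)=\ell^{-1}\int_{-\ell}^{\ell}|K(t+z)-K(t)|\,dz.$$

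Average the inequality $|K(s)-K(t)|\le|K(s)-K(y)|+|K(y)-K(t)|$ over $y$ in an interval of length $\ell$ containing $s$ and $t$. This device, familiar from the theory of Sobolev spaces, gives

$$|K(s)-K(t)|\le D_\ell(s)+D_\ell(t)\qquad\text{if }|s-t|\le\ell. \tag{4}$$

The total variation of $D_\ell$ is at most $4\|\nu\|$, and $\|D_\ell\|\le2\gamma(\ell)^2/\|\nu\|$. Together with Minkowski's inequality this yields

$$\|D_\ell\|_2\le2\omega(\ell),\qquad\|D_\ell\|\le2\gamma(\ell),\qquad \mathrm{TV}(D_\ell^2)\le16\gamma(\ell)^2. \tag{5}$$

Let $\phi=I+hu$, and let $U\subset[0,1]$ be the set where the uncentered Hardy-Littlewood maximal function of $hu'$ is at most $1/2$. By the $L^2$ maximal inequality, its complement has measure at most $Ch^2$. For $s,t\in U$ we have $|\phi(s)-\phi(t)|\ge|s-t|/2$. Hence $\int_UD_\ell(\phi(t))^2dt\le2\|D_\ell\|_2^2$, and

$$\|D_\ell\circ(I+hu)\|_2\le C\{\omega(\ell)+h\gamma(\ell)\}. \tag{6}$$

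Now apply (4) and (6) with $\ell=\delta h$.

(d) The upper bound follows from (a) and from (c) with $v=0$. For the lower bound, choose $u_0\in\mathcal S$ with $\|u_0'\|_2\le1/2$ which equals a constant $c_0>0$ on a neighborhood of $[a,b]$. For small $h$ and $0\le\lambda\le1$ we have $k_{\lambda u_0,h}=K(\cdot+\lambda c_0h)-K$. Hence $\sigma(h)\ge\omega(c_0h)/2\ge c\,\omega(h)$.

(e) We use the rising sun argument of F. Riesz. For $k\ge2$ put

$$h_k=\varepsilon_{4^k},\qquad x_k=\log_2\big(h_k^{-1/4}\omega(h_k)\big),\qquad y_k=\max_{j\ge k}x_j.$$

Since $h_k/2\le h_{k+1}\le h_k$, we have $x_{k+1}\ge x_k-1$. By (a), $y_k\le-k/5$ for large $k$. Let $\mathcal K=\{k:x_k=y_k\}$. The difference $y_k-y_{k+1}$ is zero for $k\notin\mathcal K$ and at most one for $k\in\mathcal K$. Thus $\mathcal K$ has lower density at least $1/5$.

If $k\in\mathcal K$ and $h_{j+1}<\delta h_k\le h_j$, then $j\ge k$ and

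$$\omega(\delta h_k)\le\omega(h_j)\le(h_j/h_k)^{1/4}\omega(h_k)\le(2\delta)^{1/4}\omega(h_k).\qquad\square$$

We now write $V_n$ as a stochastic integral. Since $G_n(t)>s$ exactly when $\Gamma_n(s)<t$, Fubini's theorem gives

$$\int(G_n-I)\,d\nu=-\int_0^1[K(\Gamma_n(s))-K(s)]\,ds. \tag{7}$$

Almost surely the $\xi_i$ are distinct and avoid the atoms of $\nu$. Then $\int\beta_n\,d\nu=-\int K\,d\beta_n$. Also

$$\int K(\Gamma_n^-)\,d\Gamma_n=n^{-1}\sum_{i=0}^{n-1}K(i/n),$$

which differs from $\int_0^1K(s)\,ds$ by at most $\|\nu\|/n$. Consequently

$$|V_n-Z_n|\le\|\nu\|/n,\qquad\text{where}\quad Z_n=\int_0^1[K(\Gamma_n^-(s))-K(s)]\,d\beta_n(s). \tag{8}$$

The next lemma estimates integrals of this kind.

**Lemma 2.** *Let $N$ be large, $1\le x\le5\log N$, $h=(x/N)^{1/2}$ and $\ell>0$. Let each of $\phi,\psi$ be either $\Gamma_m^-$ for some $m\in[N,2N]$, or $I+hu$ for some nonrandom $u\in\mathcal S$. Let $Y(t)=\sum_{i\in\Lambda}(1\{\xi_i\le t\}-t)$, where $\Lambda\subset\{1,\dots,2N\}$ is a nonrandom set with $r$ elements. Then*

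$$P\Big(\|\phi-\psi\|\le\ell,\ \ \Big|\int_0^1[K(\phi)-K(\psi)]\,dY\Big|>C\{(rx)^{1/2}\omega(\ell)+x\gamma(\ell)\}\Big)\le Ce^{-x}.$$

**Proof.** We first extend (6) to $\Gamma_m^-$. Write $\gamma=\gamma(\ell)$ and $w_i=D_\ell(i/m)^2$, and let $\Delta_0,\dots,\Delta_m$ be the spacings of $\xi_1,\dots,\xi_m$. Then $\|D_\ell\circ\Gamma_m^-\|_2^2=\sum w_i\Delta_i$. By (5),

$$w_i\le4\gamma^2,\qquad\sum w_i\le4m\,\omega(\ell)^2+16\gamma^2.$$

The spacings are distributed as $m+1$ independent standard exponential variables divided by their sum, and the sum is independent of these ratios. With $\lambda=1/(8\gamma^2)$, Jensen's inequality therefore gives

$$E\exp\Big\{\lambda(m+1)\sum w_i\Delta_i\Big\}\le\prod(1-\lambda w_i)^{-1}\le\exp\Big\{2\lambda\sum w_i\Big\}.$$

So $\|D_\ell\circ\Gamma_m^-\|_2\le C\{\omega(\ell)+h\gamma\}$ outside an event of probability $e^{-x}$.

Put $b'=(1+b)/2$ and

$$H(s)=[K(\phi(s))-K(\psi(s))]\,1\{s\le b',\ |\phi(s)-\psi(s)|\le\ell\}.$$

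Then $|H|\le\gamma$. By (4), (6), the preceding estimate and (F1), outside an event of probability $Ce^{-x}$ we have

$$\|H\|_2\le C\{\omega(\ell)+h\gamma\},\qquad\|Y\|\le(rx)^{1/2},\qquad\|\phi-I\|\le h,\qquad\|\psi-I\|\le h. \tag{9}$$

For large $N$ we have $h<b'-b$. If (9) holds and $\|\phi-\psi\|\le\ell$, it follows that $H=K(\phi)-K(\psi)$ on all of $[0,1]$.

Consider the filtration generated at time $t$ by the variables $1\{\xi_i\le s\}$, $s\le t$, $i\le2N$. The process $H$ is predictable. Since $\xi_i$ has hazard rate $1/(1-s)$,

$$M(t)=Y(t)+\int_0^t\frac{Y(s)}{1-s}\,ds,\qquad t\le b', \tag{10}$$

is a martingale with unit jumps and $d\langle M\rangle(s)=(1-s)^{-1}\sum_{i\in\Lambda}1\{\xi_i\ge s\}\,ds$.

Thus $\int H\,dM$ has jumps at most $\gamma$ and predictable variation at most $Cr\|H\|_2^2$. Moreover, $|\int H\,dY-\int H\,dM|\le C\|Y\|\,\|H\|_2$. The result follows from (9) and (F3), because $(rx)^{1/2}h\le2x$. □

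**Lemma 3.** *Assume (A) and fix $0<\theta\le1$. For large $N$,*

$$P\Big(\max_{N\le n\le(1+\theta)N}|nZ_n-NZ_N|>C\theta^{1/4}N\varepsilon_N\omega(\varepsilon_N)\Big)\le C(\log N)^{-2}.$$

**Proof.** Let $N\le m<n\le2N$, $r=n-m$ and $Y=n\beta_n-m\beta_m$. Take $x$ and $h$ as in Lemma 2. We have

$$nZ_n-mZ_m=\int[K(\Gamma_n^-)-K(\Gamma_m^-)]\,d(m\beta_m)+\int[K(\Gamma_n^-)-K]\,dY.$$

Also $\Gamma_n-\Gamma_m=(Y-r\beta_m)/n$. By (F1), outside an event of probability $Ce^{-x}$,

$$\|\Gamma_n-\Gamma_m\|\le2h(r/N)^{1/2},\qquad\|\Gamma_n-I\|\le h.$$

Apply Lemma 2 to the two integrals with these two values of $\ell$, and use Lemma 1(b). Outside an event of probability $Ce^{-x}$ we obtain

$$|nZ_n-mZ_m|\le CNh\,\omega(h)\{(r/N)^{1/4}+h^{1/4}\}. \tag{11}$$

Choose the integer $L$ with $2^{L-1}<\theta N\le2^L$. For $0\le j\le L$, the blocks of level $j$ are the intervals $(N+i2^{L-j},N+(i+1)2^{L-j}]$ contained in $(N,(1+\theta)N]$. There are at most $2^j$ of them. Apply (11) to each with $x=2\log\log N+j$. The total exceptional probability is at most

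$$C(\log N)^{-2}\sum_j2^je^{-j}\le C(\log N)^{-2}.$$

At level $j$ we have $h\le(1+j)^{1/2}\varepsilon_N$, so $h\omega(h)\le2(1+j)\varepsilon_N\omega(\varepsilon_N)$. Each interval $(N,n]$ is a disjoint union of blocks, at most one from each level. Off the exceptional event, the maximum in the lemma is therefore at most

$$CN\varepsilon_N\omega(\varepsilon_N)\sum_{j=0}^L(1+j)\big\{(\theta2^{-j})^{1/4}+(N^{-1}\log N)^{1/8}\big\}.$$

The sum is at most $C\theta^{1/4}$ for large $N$. □

The last lemma is a triangular array form of the classical proof of the law of the iterated logarithm. Call a set of integers *lacunary* if the ratios of its consecutive elements stay bounded away from one. Call a sequence of nonrandom functions $(\chi_n)$ on $[0,1]$ *admissible* if $\sup_n\|\chi_n\|_2<\infty$ and $\varepsilon_n\|\chi_n\|\to0$. Put

$$W_n(\chi)=\varepsilon_n^{-1}\int\chi\,d\beta_n.$$

Variances and covariances of functions refer to the uniform distribution.

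**Lemma 4.** (a) *If $(\chi_n)$ is admissible, then along any fixed lacunary set*

$$\limsup\{W_n(\chi_n)-(\mathrm{Var}\,\chi_n)^{1/2}\}\le0\quad\text{almost surely.}$$

(b) *Let $n$ run through $\{4^k:k\in\mathcal K\}$, where $\mathcal K$ has positive lower density. Let $(\psi_n)$ be admissible with $\mathrm{Var}\,\psi_n\to1$, and fix a countable family of admissible sequences. Almost surely there is a subsequence along which $W_n(\chi_n)-\mathrm{Cov}(\chi_n,\psi_n)\to0$ for every $(\chi_n)$ in the family.*

**Proof.** (a) Fix $\eta>0$. By (F3), the probability that $W_n(\chi_n)>(\mathrm{Var}\,\chi_n)^{1/2}+\eta$ is at most $(\log n)^{-1-c}$ for large $n$. This is summable over a lacunary set.

(b) Fix an integer $d\ge2$. Keep every $d$th element of $\{4^k:k\in\mathcal K\}$, obtaining $(n_j)$ with $n_{j-1}\le4^{-d}n_j$ and $\log n_j=O(j)$. Split

$$\sum_{i\le n_j}\Big(\psi_{n_j}(\xi_i)-\int_0^1\psi_{n_j}(t)\,dt\Big)$$

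at $i=n_{j-1}$. By (F3) and the Borel-Cantelli lemma, the first part is eventually at most $2^{1-d}n_j\varepsilon_{n_j}$ in absolute value. The second parts are independent. Since $(1-2^{-d})^2<1-4^{-d}$, (F4) shows that they exceed $(1-2^{-d})n_j\varepsilon_{n_j}$ with probability at least $1/\log n_j$ for large $j$. Hence they do so infinitely often.

Letting $d\to\infty$ and using (a), we get a random subsequence along which $W_n(\psi_n)\to1$. Apply (a) to $\psi_n+\lambda\chi_n$ for all rational $\lambda$, and use $z^{1/2}\le(1+z)/2$. Along this subsequence,

$$\limsup\lambda\{W_n(\chi_n)-\mathrm{Cov}(\chi_n,\psi_n)\}\le\tfrac12\lambda^2\sup_n\mathrm{Var}\,\chi_n.$$

Divide by $|\lambda|$ and let $\lambda\to0$ from each side. □

**Proof of Theorem 1.** (i) Apply Lemma 2 with $N=n$, $Y=n\beta_n$, $\phi=\Gamma_n^-$, $\psi=I$ and $\ell=h$. With (F1) and (8), this gives for every $\nu$ and large $n$

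$$P\big(|V_n|+|Z_n|>C\{h\omega(h)+h^2\|\nu\|\}\big)\le Ce^{-x},\qquad h=(x/n)^{1/2},\quad1\le x\le5\log n. \tag{12}$$

Take $x=2\log\log n$. Lemma 1(b) and the Borel-Cantelli lemma prove (i) along $n=2^j$. Lemma 3 with $\theta=1$, together with (8), extends it to all $n$.

(ii) Write $\omega_n=\omega(\varepsilon_n)$ and $\sigma_n=\sigma(\varepsilon_n)$. By Lemma 1, $\varepsilon_n=o(\omega_n)$ and $\sigma_n\asymp\omega_n$. By (8) we may replace $V_n$ by $Z_n$. Since $\sigma$ is the same for $\nu$ and $-\nu$, it is enough to take the plus sign.

Fix a lacunary set, a nonrandom sequence $u_n\in\mathcal S$ and $0<\delta\le1$. Apply Lemma 2 with $N=n$, $x=2\log\log n$, $\phi=\Gamma_n^-$, $\psi=I+\varepsilon_nu_n$ and $\ell=\delta\varepsilon_n$. Almost surely, for all large $n$ in the set,

$$\|\beta_n/\varepsilon_n-u_n\|\le\delta\quad\Longrightarrow\quad|Z_n/\varepsilon_n-W_n(k_{u_n,\varepsilon_n})|\le C\{\omega(\delta\varepsilon_n)+\varepsilon_n\|\nu\|\}. \tag{13}$$

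This separates the global shape of $\beta_n$ from its local increments, as in the treatment of a single quantile by Deheuvels and Mason (1992).

*Lower bound.* Let $n$ run through the set $\{4^k:k\in\mathcal K\}$ of Lemma 1(e). Choose integers $m_n\to\infty$ with $m_n^{1/2}\varepsilon_n/\omega_n\to0$. Take an element of $\mathcal S$ which attains the supremum defining $\sigma_n$ to within $o(\omega_n)$, and let $u_n$ be its linear interpolation at the points $i/m_n$.

Interpolation moves the function by at most $m_n^{-1/2}$ and does not increase the $L^2$ norm of its derivative. Also $\|u_n'\|\le m_n^{1/2}$. Put $q_n=(1-\|u_n'\|_2^2)^{1/2}$ and $k_n=k_{u_n,\varepsilon_n}$. By Lemma 1(c) and (e),

$$q_n\|k_n\|_2\ge\sigma_n-o(\omega_n). \tag{14}$$

In particular $\|k_n\|_2\ge c\,\omega_n$ for large $n$. So $e_n=k_n/\|k_n\|_2$ satisfies

$$\|e_n\|_1+\varepsilon_n\|e_n\|=O(\varepsilon_n/\omega_n),\qquad\int_0^1u_n'e_n\,dt\to0.$$

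It follows that $(e_n)$ and $\psi_n=u_n'+q_ne_n$ are admissible, and that

$$\mathrm{Var}\,\psi_n\to1,\qquad\mathrm{Cov}(e_n,\psi_n)=q_n+o(1),\qquad\mathrm{Cov}(1_{[0,t]},\psi_n)=u_n(t)+o(1).$$

By Lemma 4(b), almost surely there is a subsequence along which $W_n(e_n)-q_n\to0$ and $\beta_n(t)/\varepsilon_n-u_n(t)\to0$ for all rational $t$. By (F2) and the equicontinuity of $\mathcal S$, the latter convergence is uniform in $t$.

Now use (13) with $\delta=1,1/2,1/3,\dots$, together with Lemma 1(e). Along the subsequence,

$$Z_n/\varepsilon_n=q_n\|k_n\|_2+o(\omega_n).$$

The lower bound follows from (14).

*Upper bound.* Assume (A). First let $n$ run through a lacunary set. Fix $0<\eta<1$ and $u\in\mathcal S$, and put

$$p=\|u'\|_2,\qquad q=(1-p^2)^{1/2},\qquad e_n=\frac{k_{u,\varepsilon_n}}{\|k_{u,\varepsilon_n}\|_2+\eta\omega_n}.$$

Then $(e_n)$ is admissible, $\|e_n\|_2\le1$ and $\|e_n\|_1\to0$. Choose $\chi\in C^1[0,1]$ with $\|\chi\|_2\le1$ and $(\int\chi u'dt)^2>p^2-\eta^2$. Since $\int\chi e_n\,dt\to0$, Lemma 4(a) applied to the rational linear combinations of $\chi$ and $e_n$ gives

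$$\limsup\{W_n(\chi)^2+W_n(e_n)^2\}\le1\quad\text{almost surely.}$$

We have $W_n(\chi)=-\int\chi'(\beta_n/\varepsilon_n)\,dt$. Hence there is $\delta_u\in(0,\eta^2]$ such that $\|\beta_n/\varepsilon_n-u\|<\delta_u$ implies $W_n(\chi)^2>p^2-\eta^2$. For all large $n$ with $\|\beta_n/\varepsilon_n-u\|<\delta_u$, we therefore have $|W_n(e_n)|\le q+2\eta$. For these $n$, (13) and Lemma 1(b), (d) give

$$|Z_n|/\varepsilon_n\le(q+2\eta)(\|k_{u,\varepsilon_n}\|_2+\eta\omega_n)+C\eta\omega_n\le\sigma_n+C'\eta\omega_n,$$

where $C'$ does not depend on $u$ or $\eta$.

Finitely many of the open balls with center $u$ and radius $\delta_u$ cover the compact set $\mathcal S$. By (F2), $\beta_n/\varepsilon_n$ eventually lies in their union. Letting $\eta\to0$, we obtain $\limsup|Z_n|/(\varepsilon_n\sigma_n)\le1$ along the lacunary set.

Now fix $0<\theta\le1$ and use the lacunary set of integers $N=\lfloor(1+\theta/2)^j\rfloor$. By Lemma 3, almost surely, for large such $N$ and $N\le n\le(1+\theta)N$,

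$$n|Z_n|\le N\varepsilon_N\{\sigma_N+(C\theta^{1/4}+o(1))\omega_N\}.$$

Here $N\varepsilon_N\le n\varepsilon_n$ and $\omega_N\le2\omega_n\le C'\sigma_n$. Also $\varepsilon_n=\lambda\varepsilon_N$ with $1-\theta\le\lambda\le1$, and $k_{u,\varepsilon_n}=k_{\lambda u,\varepsilon_N}$. So Lemma 1(b), (c) give

$$\sigma_N\le\sigma_n+(C\theta^{1/2}+o(1))\omega_N.$$

Hence the upper limit of $|Z_n|/(\varepsilon_n\sigma_n)$ over all $n$ is at most $1+C'\theta^{1/4}$, with $C'$ independent of $\theta$. Let $\theta\to0$.

(iii) By (12) and Lemma 1(a), $P(|V_n|>C'xs_n)\le Ce^{-x}$ for $1\le x\le5\log n$. In addition, $|V_n|\le2\|\nu\|\le C'ns_n$. Hence $EV_n^4\le C's_n^4$. By the Paley-Zygmund inequality, it remains to show that $EV_n^2\ge cs_n^2$ for large $n$.

Let $H=K(\Gamma_n^-)-K$, let $M$ be the martingale (10) with $Y=n\beta_n$, and put $Z_n^*=n^{-1}\int_0^{b'}H\,dM$. We have $|H|\le\|\nu\|$ and $\|H\|_1\le2\|\nu\|\,\|\beta_n\|$. Further, $H$ vanishes on $(b',1]$ unless $\|\beta_n\|\ge b'-b$. Thus $|Z_n-Z_n^*|\le C'\|\beta_n\|^2$. By (8) and (F1),

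$$E(V_n-Z_n^*)^2=O(n^{-2})=o(s_n^2).$$

Put $h=n^{-1/2}$ and $\tilde K(y)=K(\lfloor ny\rfloor/n)$. By Stirling's formula, $P(\Gamma_n(s)=i/n)\ge ch$ for large $n$, uniformly for $a-h\le s\le b+h$ and $|i/n-s|\le2h$. Therefore

$$nE(Z_n^*)^2=E\int_0^{b'}H(s)^2\,\frac{1-\Gamma_n(s)}{1-s}\,ds\ge c\int_{a-h}^{b+h}h^{-1}\int_{s-h}^{s+h}[\tilde K(y)-K(s)]^2\,dy\,ds.$$

With $K$ in place of $\tilde K$, the double integral is at least $\|D_h\|_2^2/2$ by the Cauchy-Schwarz inequality, and hence at least $\omega(h)^2/8$ by (4). This replacement changes its square root by at most

$$2^{1/2}\|\tilde K-K\|_2\le2^{1/2}\|\nu\|h=o(\omega(h)).$$

This proves (iii). □

## 3. Strong Laws for the Projection Error.

Write $g=F^{-1}$. We impose the following conditions.

(C1) $\mu$ is a nonzero finite signed measure with compact support in $(0,1)$.

(C2) On an open set containing the support of $\mu$, the function $g$ is twice continuously differentiable and $g'>0$.

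In terms of the order statistics $X_{n1}\le\dots\le X_{nn}$, the quantities in (1) are

$$T(F_n)=\sum_{i=1}^n\mu\Big(\frac{i-1}n,\frac in\Big]X_{ni},\qquad\alpha(x)=-\int[1\{x\le g(t)\}-t]\,g'(t)\,\mu(dt).$$

When $\mu(dt)=J(t)dt$, the remainder $R_n$ is the term $R_{1n}$ of Bose (1996).

We apply Section 2 with $\nu(dt)=g'(t)\mu(dt)$, and define $\sigma$ by (3) for this $\nu$. Note that

$$\omega_\nu(h)\asymp\omega_\mu(h),\qquad\omega_{|\nu|}(h)\asymp\omega_{|\mu|}(h),\qquad0<h\le1. \tag{15}$$

Indeed, extend $g'$ from the support of $\mu$ to a Lipschitz function $w$ lying between two positive constants. Then $\nu(t,t+y]-w(t)\mu(t,t+y]$ has $L^2$ norm $O(y^{3/2})$, which is negligible by Lemma 1(a). In particular, (A) holds for $\nu$ if and only if it holds for $\mu$.

**THEOREM 2.** *Under (C1) and (C2), the following are equivalent.*

(i) *$\mu(dt)=J(t)dt$ with $\int_0^1J^2dt<\infty$.*

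(ii) *$R_n=O_P(n^{-1})$.*

(iii) *$R_n=O(n^{-1}\log\log n)$ almost surely.*

*If they hold, then almost surely the set of limit points of $nR_n/\log\log n$ is*

$$\Big\{\int J\,(g'u^2)'\,dt:\ u\in\mathcal S\Big\}, \tag{16}$$

*a compact interval different from $\{0\}$. Further, $nR_n$ converges in distribution to*

$$\frac12\int J\,d(g'B^2)=\int Jg'B\,dB+\frac12\int J\,(g'+g''B^2)\,dt, \tag{17}$$

*where $B$ is a Brownian bridge and the stochastic integral is an Itô integral.* □

**THEOREM 3.** *Assume (C1) and (C2), and suppose that $\mu$ has no square integrable density. If $\mu\ge0$, or more generally if $\mu$ satisfies (A), then*

$$\limsup_{n\to\infty}\frac{\pm R_n}{\varepsilon_n\sigma(\varepsilon_n)}=1\quad\text{almost surely.} \tag{18}$$

*Without (A), both upper limits are at least $1$. In either case $\sigma(h)\asymp\omega_\mu(h)$ as $h\to0$. Moreover, $n^{1/2}R_n/\omega_\mu(n^{-1/2})$ is bounded in probability and does not tend to zero in probability along any subsequence.* □

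**Proof of Theorems 2 and 3.** We may take $X_i=g(\xi_i)$, so that $F_n^{-1}=g(G_n)$. Then

$$R_n=V_n+\int[g(G_n)-g-g'\cdot(G_n-I)]\,d\mu.$$

We have $\|G_n-I\|=\|\beta_n\|$. By Kiefer (1970), $\|G_n-I+\beta_n\|=O(n^{-3/4}\log n)$ almost surely. Taylor's formula therefore gives

$$R_n=V_n+\frac12\int g''\beta_n^2\,d\mu+o(\|\beta_n\|^2+n^{-1})\quad\text{almost surely.} \tag{19}$$

Thus $R_n-V_n$ is $O(\varepsilon_n^2)$ almost surely, and is $O_P(n^{-1})$.

If $\mu$ has no square integrable density, neither has $\nu$, and $\omega_\nu(h)/h\to\infty$. Theorem 3 then follows from Theorem 1(ii), (iii), Lemma 1(d) and (15). It also shows that (ii) and (iii) of Theorem 2 both fail when (i) fails.

Now assume (i), and put $f=Jg'$, taken to be zero off the support of $\mu$. Write $V_n(f)$ to show the dependence on the density. Fix $[a,b]\subset(0,1)$ containing the support of $\mu$ in its interior.

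Let $f_1\in L^2$ be supported in $[a,b]$. Apply Theorem 1(i) to its positive and negative parts, and apply (12) to $f_1$ itself. With Lemma 1(a), these give

$$\limsup_n\frac{|V_n(f_1)|}{\varepsilon_n^2}\le C\|f_1\|_2\ \text{ a.s.},\qquad\limsup_nP\big(n|V_n(f_1)|>Cx\|f_1\|_2\big)\le Ce^{-x} \tag{20}$$

for every $x\ge1$. Here $C$ depends only on $b$.

If $f_0$ is smooth and supported in $[a,b]$, then (7) and Taylor's formula give

$$V_n(f_0)=-\frac12\int f_0'\beta_n^2\,dt+O(\|\beta_n\|^3).$$

Put $Q_0(u)=\frac12\int(Jg''-f_0')u^2dt$. By (19), almost surely,

$$R_n=Q_0(\beta_n)+V_n(f-f_0)+o(\|\beta_n\|^2+n^{-1}). \tag{21}$$

The functional $Q_0$ is continuous in the supremum norm. By (F2), the limit points of $Q_0(\beta_n)/\varepsilon_n^2$ form the set $Q_0(\mathcal S)$. Let

$$Q(u)=\int fuu'\,dt+\frac12\int Jg''u^2\,dt=\frac12\int J\,(g'u^2)'\,dt.$$

Integration by parts shows that $|Q-Q_0|\le\|f-f_0\|_2$ on $\mathcal S$. Let $f_0\to f$ in $L^2$ along a sequence. It follows that $Q$ is continuous on $\mathcal S$, so $Q(\mathcal S)$ is a compact interval. By (20) and (21), $R_n/\varepsilon_n^2$ is almost surely bounded and has $Q(\mathcal S)$ as its set of limit points. This proves (iii) and (16).

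Suppose that $Q$ vanished on $\mathcal S$. By polarization, $\int J(g'uv)'dt=0$ for all $u,v\in C^1[0,1]$ vanishing at $0$ and $1$. Take $v=1/g'$ near the support of $\mu$. Then $\int Ju'dt=0$ for all such $u$, so $J$ is almost everywhere constant. This contradicts (C1).

Finally, $nQ_0(\beta_n)$ converges in distribution to $Q_0(B)$ by Donsker's theorem. By Itô's formula,

$$Q_0(B)=\int f_0B\,dB+\frac12\int f_0\,dt+\frac12\int Jg''B^2dt.$$

On $[0,b]$ we have $dB=dW-(1-t)^{-1}B\,dt$ for a Brownian motion $W$. Hence $Q_0(B)$ converges in mean square to (17) as $f_0\to f$ in $L^2$. Together with (20) and (21), this proves the convergence in distribution, and so (ii). □

**Example 1.** Let $\mu\ge0$. By Fubini's theorem,

$$\omega_\mu(h)^2=\iint(h-|s-t|)_+\,\mu(ds)\,\mu(dt).$$

Since $\omega_\mu(2h)\le2\omega_\mu(h)$, this is of the same order as $h\,(\mu\times\mu)\{|s-t|\le h\}$. Theorems 2 and 3 therefore give (2). In particular, if $(\mu\times\mu)\{|s-t|\le h\}\asymp h^D$, then

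$$0<\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{(3+D)/4}|R_n|<\infty\quad\text{almost surely.}$$

The exponent is thus determined by the correlation dimension $D$ of the weights. A quantile has $D=0$ and a trimmed mean has $D=1$. The middle thirds Cantor measure, rescaled to $[a,b]$, has $D=\log2/\log3$. □

**Example 2.** Let $\mu$ be a signed measure with at least one atom. List its atoms as $t_j$ and put $\nu_j=g'(t_j)\mu\{t_j\}$. Uniformly in $u\in\mathcal S$,

$$h^{-1}\|k_{u,h}\|_2^2\to\sum_j\nu_j^2|u(t_j)|.$$

For a finite sum of point masses this follows from the equicontinuity of $\mathcal S$. In general, remove finitely many atoms from $\nu$ and call the rest $\nu^*$. Its contribution to $h^{-1/2}\|k_{u,h}\|_2$ is at most $(2\|\nu\|\sup_t|\nu^*|[t-h,t+h])^{1/2}$. The limit of this bound as $h\to0$ can be made arbitrarily small by removing enough atoms.

It follows that $\omega_\nu(h)\asymp h^{1/2}$, so (A) holds. The maximum of $\sum\nu_j^2|u(t_j)|$ subject to $\|u'\|_2=p$ is $p$ times the standard deviation of $\sum\nu_j^2B(t_j)$. Since $\max_{0\le p\le1}p(1-p^2)=2\cdot3^{-3/2}$, (18) becomes

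$$\limsup_{n\to\infty}\pm\Big(\frac n{\log\log n}\Big)^{3/4}R_n=2^{5/4}3^{-3/4}\Big\{\sum_{j,k}\nu_j^2\nu_k^2(t_j\wedge t_k-t_jt_k)\Big\}^{1/4}$$

almost surely. For one atom this is the constant of Kiefer (1967). The formula also covers the interquartile range and Winsorized means. □

**Example 3.** Let $J(t)=|t-t_0|^{-\lambda}$ on $[a,b]$ and $J=0$ elsewhere, where $a<t_0<b$ and $0<\lambda<1$. If $\lambda<1/2$, Theorem 2 applies although $J$ is unbounded.

If $\lambda>1/2$, put

$$\tau=\frac32-\lambda,\qquad d_\lambda^2=\int_{-\infty}^\infty\Big(\int_y^{y+1}|z|^{-\lambda}dz\Big)^2dy.$$

Substitute $t=t_0+hy$ and use dominated convergence. This gives $h^{-\tau}\|k_{u,h}\|_2\to g'(t_0)d_\lambda|u(t_0)|^\tau$, uniformly on $\mathcal S$. Maximizing as in Example 2, we get

$$\limsup_{n\to\infty}\frac{\pm R_n}{\varepsilon_n^{1+\tau}}=g'(t_0)\,d_\lambda\,\frac{\{\tau t_0(1-t_0)\}^{\tau/2}}{(1+\tau)^{(1+\tau)/2}}\quad\text{almost surely.}$$

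At the critical value $\lambda=1/2$, we have $\|k_{u,h}\|_2^2/(h^2\log(1/h))\to2g'(t_0)^2u(t_0)^2$ uniformly on $\mathcal S$. Hence

$$\limsup_{n\to\infty}\frac{\pm nR_n}{(\log n)^{1/2}\log\log n}=g'(t_0)\{t_0(1-t_0)\}^{1/2}\quad\text{almost surely.}\qquad\square$$

**Remark 1.** Only the rough part of the weights has to be trimmed. Suppose that $E|X_1|<\infty$, and add to $\mu$ a measure with a Lipschitz density on $[0,1]$. By the integration by parts formula of Serfling (1980, page 265), this changes $R_n$ by at most $C'\int(F_n-F)^2dx$. The integral has mean $n^{-1}\int F(1-F)\,dx<\infty$. It is $O(\varepsilon_n^2)$ almost surely, by the law of the iterated logarithm for square integrable variables in a Hilbert space (Ledoux and Talagrand (1991, Chapter 8)). The equivalence of (i), (ii) and (iii) in Theorem 2, and all of Theorem 3, therefore remain true, with $\sigma$ and $\omega_\mu$ computed from the trimmed part $\mu$. □

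**Remark 2.** Some smoothness of $F$ is needed in Theorem 2. Let $X_1$ take the values $0$ and $1$ with equal probabilities. Let $J$ be bounded and trimmed, with $J(t)=|t-1/2|^\delta$ near $1/2$ for some $0<\delta<1$. With the influence function of Bose (1996), $|R_n|=|F_n(0)-1/2|^{1+\delta}/(1+\delta)$ for large $n$. This has exact order $\varepsilon_n^{1+\delta}$, which is larger than $\varepsilon_n^2$. □
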